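# A SHORT PROOF OF GLOBAL CONVERGENCE FOR LAGRANGIAN ADVERSARIAL IMITATION LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Lagrangian Generative Adversarial Imitation Learning (LGAIL) alternates $K$ Adam steps on a discriminator and a safety multiplier with one trust-region step on a policy. Its main guarantee bounds the average optimality gap over $T$ rounds by $\mathcal O((1-\gamma)^{-2}(T^{-1/2}+K^{-1/2}))$. The existing proof relies on smoothness estimates and on the nonconvex theory of Adam. In this paper, we prove the guarantee from two short lemmas. The first bounds Adam's error in function value by estimating a single inner product from above and from below. The second is the classical regret bound for exponential weights in a Markov decision process. The only named result we import is Hoeffding's lemma. The algorithm and the rate are unchanged, the constants are explicit, and smoothness and ergodicity are not needed. Concavity replaces strong concavity.

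## 1 INTRODUCTION

Safe imitation learning asks an agent to follow demonstrations while keeping its expected cost below a given limit. The manuscript *Prescribed Safety Performance Imitation Learning from a Single Expert Dataset* treats this task by adding a Lagrange multiplier to Generative Adversarial Imitation Learning (GAIL) (Ho & Ermon, 2016). Its Theorem 1 states that the resulting algorithm, LGAIL, converges globally. A journal version appeared as Cheng et al. (2023). We call the manuscript *the source*, and our comments and numbering refer to it.

Most of the difficulty in the source's proof lies in the Adam loop. The source establishes smoothness of the objective, imports three lemmas from the nonconvex analysis of Chen et al. (2022) to bound a gradient norm, and converts that norm into a function value by strong concavity. The imported lemmas are hard because Adam's stepsize is correlated with the gradient it multiplies. They replace the stepsize by a surrogate and follow the resulting errors through the momentum recursion.

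In this paper, we bound the function value directly. We measure distance to the maximizer in Adam's own norm, where the adaptive denominator cancels. Unbiasedness is then applied only to the raw gradient, and the correlation never has to be estimated. Our contributions are as follows:

- We give a self-contained proof of the theorem. Two lemmas, both proved here, replace the source's nine lemmas and the external analysis behind them.
- We reduce the Adam loop to one scalar recursion. It allows any momentum sequence in $[0,\beta]$ and gradients with only a bounded second moment, as the theorem requires.
- We show that the source's smoothness and ergodicity assumptions can be dropped and that concavity suffices.

## 2 RELATED WORK

**Convergence of Adversarial Imitation Learning.** Playing a no-regret learner against a best response is a classical way to solve games (Freund & Schapire, 1999), which Syed & Schapire (2007) applied to apprenticeship learning. Guan et al. (2021) analyze GAIL with the trust-region update of Shani et al. (2020) and projected gradient ascent on the reward. Like them and the source, we split the gap into a discriminator error and a policy regret. Our treatment of the policy regret is standard. It combines the exponential-weights bound (Cesa-Bianchi & Lugosi, 2006) with the performance difference identity (Kakade & Langford, 2002), following Even-Dar et al. (2009) and Agarwal et al. (2021).

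**Nonconvex Analyses of Adam.** Zou et al. (2019) and Chen et al. (2022) prove convergence of Adam (Kingma & Ba, 2015) when its second-moment parameter approaches one. Défossez et al. (2022) simplify this analysis, but they retain the surrogate stepsize and assume constant momentum. Their bound on the expected squared gradient also needs almost surely bounded gradients. The short proof of Guo et al. (2021) needs momentum tending to one and an adaptive factor bounded on both sides. Neither result covers the hypotheses of the LGAIL theorem. It is known that Adam with second-moment parameter $1-1/K$ behaves like AdaGrad (Défossez et al., 2022). A lower bound on its accumulator and control of its variation also appear in recent nonconvex work (arXiv:2612.33258; see also Jin et al., 2026).

**Convex Analyses of Adam.** Telescoping distances in a changing norm is the standard technique for AdaGrad (Duchi et al., 2011) and AMSGrad (Reddi et al., 2018). The closest precursor of our Adam lemma is Alacaoglu et al. (2020). Our identity (9) is a shifted form of their Lemma 1. They treat variants such as AMSGrad and AdamNC, with a monotone effective metric and constant or non-increasing momentum.

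LGAIL has neither monotonicity property. We remove the first by summing the increments of the metric. We remove the second by taking expectations before unrolling the momentum, so that past gradients contribute nonnegative terms which can be discarded.

## 3 PRELIMINARIES

**Constrained Markov Decision Process.** Let $\mathcal S$ and $\mathcal A$ be finite state and action spaces, $\zeta$ the initial distribution, and $\gamma\in(0,1)$ the discount factor. Policies are parameterized directly, $\pi_\theta(a|s)=\theta_{s,a}$. For $r:\mathcal S\times\mathcal A\to\mathbb R$, put
$$V(\pi,r)=\mathbf E_{s_0\sim\zeta,\,\pi}\sum_{n\ge0}\gamma^n r(s_n,a_n).$$
The cost $c$ takes values in $\{0,1\}$, and the safety requirement is $V(\pi,c)\le d_0$.

**Notation.** Squares, square roots, quotients and inequalities of vectors are coordinatewise. The norm $\|\cdot\|$ is Euclidean.

## 4 GLOBAL CONVERGENCE OF LGAIL

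We state the problem in Subsection 4.1, the algorithm in Subsection 4.2, and the theorem in Subsection 4.3.

### 4.1 Problem Formulation

The discriminator is a reward $r_\alpha$ with $\alpha\in\Lambda\subset\mathbb R^q$ and $|r_\alpha|\le R_{\max}$, where $\Lambda$ is closed and has diameter at most $C_\alpha$. We write $x=(\alpha,\lambda)$ for the source's $\widetilde\alpha$. It ranges over $X=\Lambda\times[0,\lambda_{\max}]$, whose diameter is at most $D=(C_\alpha^2+\lambda_{\max}^2)^{1/2}$. Given an expert $\pi_E$ and a regularizer $\psi$, define
$$F(\theta,x)=V(\pi_E,r_\alpha)-V(\pi_\theta,r_\alpha)+\lambda\big(V(\pi_\theta,c)-d_0\big)-\psi(x).\tag{1}$$
The goal is to minimize $g(\theta)=\max_{x\in X}F(\theta,x)$. Let $\theta^*$ be a minimizer.

### 4.2 The LGAIL Algorithm

Write $\pi_t=\pi_{\theta_t}$. Each round $t=0,\dots,T-1$ has two stages.

**Adam stage.** Start from $m_0=0$, $v_0=(\mu,\dots,\mu)$ with $\mu>0$, and any $x_1\in X$ determined by the past. For $k=1,\dots,K$, draw an estimate $h_k$ of $-\nabla_xF(\theta_t,x_k)$ and set
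$$m_k=\beta_km_{k-1}+(1-\beta_k)h_k,\qquad v_k=\iota_kv_{k-1}+(1-\iota_k)h_k^2,\qquad x_{k+1}=x_k-b_k\frac{m_k}{\sqrt{v_k}}.\tag{2}$$
The parameters are deterministic, with $0\le\beta_k\le\beta<1$, $0<\iota_k<1$ and $b_k>0$. The output $z_t=(\alpha_t,\lambda_t)$ is drawn uniformly from $x_1,\dots,x_K$.

The source writes no projection and takes the iterates to lie in $X$. It uses this in its Lemma 8 and in the inequality $F(\theta^*,z_t)\le g(\theta^*)$. We keep that convention. Our proof also covers the variant that enforces it by projecting $x_{k+1}$ onto $X$ in the norm with weights $\sqrt{v_k}$.

**TRPO stage.** Let $Q_t$ be the action-value function of $\pi_t$ for the reward $\rho_t=r_{\alpha_t}-\lambda_tc$, and let $\hat Q_t$ be its estimate. The new policy $\pi_{t+1}(\cdot|s)$ maximizes $\eta\langle\hat Q_t(s,\cdot),p\rangle-B_w(p,\pi_t(\cdot|s))$ over distributions $p$. In the source's proof, the Bregman distance $B_w$ is the Kullback–Leibler divergence, so that
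$$\pi_{t+1}(a|s)\propto\pi_t(a|s)\,e^{\eta\hat Q_t(s,a)}.\tag{3}$$
The initial policy has full support, and we put $H=\max_{s,a}\log(1/\pi_0(a|s))$. The uniform policy gives the source's constant $H=\log|\mathcal A|$.

### 4.3 Theoretical Analyses

**Assumption 1.** *$X$ is convex, and $F(\theta,\cdot)$ is differentiable and concave on $X$ for every $\theta$.*

**Assumption 2.** *Given the past, $h_k$ has mean $-\nabla_xF(\theta_t,x_k)$. Moreover, $\mathbf E\|h_k\|^2\le G$.*

**Assumption 3.** *Given the past, including $z_t$, the estimate $\hat Q_t$ has mean $Q_t$. Moreover, $\mathbf E\|\hat Q_t(s,\cdot)\|_\infty^2\le M^2/(1-\gamma)^2$ for every $s$.*

Assumption 1 weakens the source's Assumption 5, and Assumption 2 is contained in its Assumption 8. Assumption 3 describes the source's value estimates, which it treats as unbiased discounted returns. For these the bound holds with $M=R_{\max}+\lambda_{\max}$. Indeed $|\rho_t|\le M$, so any average of discounted sums of its values has modulus at most $M/(1-\gamma)$.

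**Theorem 1.** *(Convergence) Let Assumptions 1–3 hold. Take $\eta=(1-\gamma)/\sqrt T$, any $\beta_k\in[0,\beta]$, and*
$$b_k=b/\sqrt K,\qquad \iota_k=1-\iota/K\ge 1/4,\tag{4}$$
*where $b,\iota>0$ are constants. Then*
$$\frac1T\sum_{t=0}^{T-1}\mathbf E[g(\theta_t)]-g(\theta^*)\le\frac{H+M^2/2}{(1-\gamma)^2\sqrt T}+\frac{C}{\sqrt K},$$
*where*
$$C=\frac1{(1-\beta)b}\left[\frac{D^2\sqrt\mu}{2}+\frac{e^{\iota}G}{\sqrt\mu}\left(\frac{D^2\iota}{4}+\frac{b^2}{1-\beta}\right)\right].$$
*In particular, whether $G$ is regarded as a constant or has its natural size $\mathcal O((1-\gamma)^{-2})$, the bound is*
$$\mathcal O\left(\frac1{(1-\gamma)^2\sqrt T}\right)+\mathcal O\left(\frac1{(1-\gamma)^2\sqrt K}\right).$$

Appendix A contains the complete proof. Its main step concerns the scalar $u_k=\langle m_k,x_{k+1}-x^*\rangle$, where $x^*$ maximizes $F(\theta_t,\cdot)$. The update of $x_k$ bounds $b_ku_k$ from above by a difference of squared distances, which nearly telescopes. The update of $m_k$ bounds $\mathbf Eu_k$ from below by a multiple of the current optimality gap, up to an error of the order of the stepsize. Comparing the two bounds gives the $K^{-1/2}$ term. Exponential weights gives the $T^{-1/2}$ term.

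Taking $T$ and $K$ of order $\epsilon^{-2}$ therefore makes the expected gap of a uniformly chosen $\theta_t$ at most $\epsilon$, with $TK=\mathcal O(\epsilon^{-4})$.

**Remark 1.** *(Schedule)* The source fixes the schedule (4) inside the proof of its Lemma 7 and omits it from the statement of its theorem. Some such condition is necessary (Appendix B.1). Our argument also covers every other schedule for which the source's estimate yields the stated rate (Appendix B.2).

**Remark 2.** *(Comparison)* The source's Lemma 6 quotes a bound on $\mathbf E\|\nabla F\|^2$. The corresponding estimate in the journal version of Chen et al. (2022) bounds only $(\mathbf E\|\nabla F\|)^2$, a distinction those authors point out. Our proof needs neither bound. Our constant $C$ involves no smoothness constant and no explicit dimension factor. On the other hand, it grows like $\mu^{-1/2}$ as the initial accumulator tends to zero, whereas the nonconvex estimates grow logarithmically.

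## 5 CONCLUSION

The LGAIL convergence theorem follows from a scalar recursion for Adam and the regret bound for exponential weights. Since the inner problem is concave on a bounded set, no stationarity analysis is needed. As in the source, the theorem concerns the regularized objective $g$. Turning it into a quantitative bound on constraint violation is a separate question, which depends on $\psi$ and $\lambda_{\max}$.

## A PROOF OF THEOREM

### A.1 Basic Concepts

Within a round, define
$$\langle y,y'\rangle_k=\sum_i\sqrt{v_{k,i}}\,y_iy'_i,\qquad \|y\|_k^2=\langle y,y\rangle_k,\qquad \Delta_k=x_k-x_{k+1}.$$
We use the update of $x_k$ only through
$$b_k\langle m_k,x_{k+1}-y\rangle\le\langle\Delta_k,x_{k+1}-y\rangle_k\qquad\text{for all }y\in X.\tag{5}$$
For the update (2), this is an equality. For the projected variant, it is the first-order condition of the projection.

We also use Hoeffding's lemma (Hoeffding, 1963): if $Y$ has mean zero and takes values in an interval of length $2L$, then $\log\mathbf Ee^{\eta Y}\le\eta^2L^2/2$.

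### A.2 Convergence of Adam

**Lemma 1.** *For any parameters in (2), put $S_\iota=\sum_{k=1}^K(1-\iota_k)$, $S_b=\sum_{k=1}^Kb_k^2$ and $\sigma=(\mu\prod_{k=1}^K\iota_k)^{1/2}$. In every round $t$, the gaps $\delta_k=\mathbf E[g(\theta_t)-F(\theta_t,x_k)]\ge0$ satisfy*
$$(1-\beta)\sum_{k=1}^Kb_k\delta_k\le\frac{D^2\sqrt\mu}2+\frac G\sigma\left(\frac{D^2S_\iota}4+\frac{S_b}{1-\beta}\right).$$

*Proof.* Let $x^*$ maximize $F(\theta_t,\cdot)$ on $X$, taking the maximizer of least norm if there are several. Set $u_k=\langle m_k,x_{k+1}-x^*\rangle$, so that $u_0=0$.

Since $v_k\ge\iota_kv_{k-1}$, we have $\sqrt{v_k}\ge\sigma$ for $0\le k\le K$. Hence
$$\sqrt{v_k}-\sqrt{v_{k-1}}=\frac{(1-\iota_k)(h_k^2-v_{k-1})}{\sqrt{v_k}+\sqrt{v_{k-1}}}\le\frac{(1-\iota_k)h_k^2}{2\sigma}.\tag{6}$$
Taking $y=x_k$ in (5) gives $\sigma\|\Delta_k\|^2\le b_k\langle m_k,\Delta_k\rangle$, so $\|\Delta_k\|\le b_k\|m_k\|/\sigma$. Also $\mathbf E\|m_k\|^2\le G$, because $m_k$ is a fixed convex combination of $0,h_1,\dots,h_k$. Therefore
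$$\mathbf E\langle m_k,\Delta_k\rangle\le Gb_k/\sigma.\tag{7}$$

*Upper bound on $u_k$.* By (5) with $y=x^*$, and then by (6),
$$\begin{aligned}2b_ku_k&\le\|x_k-x^*\|_k^2-\|x_{k+1}-x^*\|_k^2-\|\Delta_k\|_k^2\\&\le\|x_k-x^*\|_{k-1}^2-\|x_{k+1}-x^*\|_k^2+\frac{D^2(1-\iota_k)\|h_k\|^2}{2\sigma}.\end{aligned}$$
The distances telescope, and $\|x_1-x^*\|_0^2\le D^2\sqrt\mu$. Thus
$$\sum_{k=1}^Kb_k\mathbf Eu_k\le\frac{D^2\sqrt\mu}2+\frac{GD^2S_\iota}{4\sigma}.\tag{8}$$

*Lower bound on $u_k$.* Write $u_k=\langle m_k,x_k-x^*\rangle-\langle m_k,\Delta_k\rangle$ and expand $m_k$ in the first term:
$$u_k=\beta_ku_{k-1}+(1-\beta_k)\langle h_k,x_k-x^*\rangle-\langle m_k,\Delta_k\rangle.\tag{9}$$
Both $x_k$ and $x^*$ are determined before $h_k$ is drawn. Unbiasedness and concavity therefore give
$$\mathbf E\langle h_k,x_k-x^*\rangle=\mathbf E\langle\nabla_xF(\theta_t,x_k),x^*-x_k\rangle\ge\delta_k\ge0.$$
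Together with (7), this yields $\mathbf Eu_k\ge\beta_k\mathbf Eu_{k-1}+(1-\beta)\delta_k-Gb_k/\sigma$. Unroll this recursion, discard the nonnegative terms containing $\delta_j$ for $j<k$, and use $0\le\beta_j\le\beta$:
$$\mathbf Eu_k\ge(1-\beta)\delta_k-\frac G\sigma\sum_{l=0}^{k-1}\beta^lb_{k-l}.$$
Multiply by $b_k$ and sum over $k$. For each $l$, Cauchy–Schwarz gives $\sum_{k>l}b_kb_{k-l}\le S_b$, so
$$\sum_{k=1}^Kb_k\mathbf Eu_k\ge(1-\beta)\sum_{k=1}^Kb_k\delta_k-\frac{GS_b}{\sigma(1-\beta)}.$$
Comparison with (8) proves the lemma. □

### A.3 Regret of TRPO

**Lemma 2.** *With $\eta=(1-\gamma)/\sqrt T$,*
$$\sum_{t=0}^{T-1}\mathbf E[F(\theta_t,z_t)-F(\theta^*,z_t)]\le\frac{(H+M^2/2)\sqrt T}{(1-\gamma)^2}.$$

*Proof.* Put $U_t(s)=\langle\pi_t(\cdot|s),Q_t(s,\cdot)\rangle$ and $A_t(s,a)=Q_t(s,a)-U_t(s)$. Define $\hat A_t$ from $\hat Q_t$ in the same way. By (3) and Hoeffding's lemma,
$$\log\frac{\pi_{t+1}(a|s)}{\pi_t(a|s)}=\eta\hat A_t(s,a)-\log\sum_{a'}\pi_t(a'|s)e^{\eta\hat A_t(s,a')}\ge\eta\hat A_t(s,a)-\frac{\eta^2}2\|\hat Q_t(s,\cdot)\|_\infty^2.$$
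The left side sums over $t$ to at most $H$. Taking expectations, we obtain for every $(s,a)$
$$\sum_{t=0}^{T-1}\mathbf EA_t(s,a)\le\frac H\eta+\frac{\eta TM^2}{2(1-\gamma)^2}=\frac{(H+M^2/2)\sqrt T}{1-\gamma}.\tag{10}$$

Let $(s_n,a_n)_{n\ge0}$ be a trajectory of $\pi_{\theta^*}$ started from $\zeta$, independent of the algorithm, and let $\mathbf E^*$ average over this trajectory only. Bellman's equation and telescoping give
$$\begin{aligned}\mathbf E^*\sum_{n\ge0}\gamma^nA_t(s_n,a_n)&=\mathbf E^*\sum_{n\ge0}\gamma^n\big(\rho_t(s_n,a_n)+\gamma U_t(s_{n+1})-U_t(s_n)\big)\\&=V(\pi_{\theta^*},\rho_t)-V(\pi_t,\rho_t).\end{aligned}$$
By (1), this equals $F(\theta_t,z_t)-F(\theta^*,z_t)$. Sum over $t$, take expectations, and apply (10) at each $(s_n,a_n)$. Since $\sum_n\gamma^n=1/(1-\gamma)$, the lemma follows. □

### A.4 Proof of Theorem 1

Since $F(\theta^*,z_t)\le g(\theta^*)$,
$$\mathbf E[g(\theta_t)]-g(\theta^*)\le\mathbf E[g(\theta_t)-F(\theta_t,z_t)]+\mathbf E[F(\theta_t,z_t)-F(\theta^*,z_t)].$$
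The first term equals $\frac1K\sum_k\delta_k=\frac1{b\sqrt K}\sum_kb_k\delta_k$. Under (4), we have $S_\iota=\iota$ and $S_b=b^2$. Also $\sigma\ge\sqrt\mu\,e^{-\iota}$, because $1-y\ge e^{-2y}$ on $[0,3/4]$. Lemma 1 therefore bounds the first term by $C/\sqrt K$. Averaging over $t$ and applying Lemma 2 to the second term completes the proof. □

## B SCOPE OF THE THEOREM

This appendix is not needed for the proof. It checks that the conventions of Section 4 lose nothing from the source's result.

Put $\chi_k=b_k/\sqrt{1-\iota_k}$. The source lists three requirements on Adam:

1. $0\le\beta_k\le\beta<1$.
2. $\iota_k\in(0,1)$ is non-decreasing, with limit above $\beta^2$.
3. $b_k$ is non-increasing, and $b_k\le\chi_k\le C_0b_k$.

### B.1 A Condition on the Schedule Is Necessary

These requirements alone do not imply convergence. Take one state, actions $\{0,1\}$, and an expert who always plays $1$. Let $r_\alpha(a)=\alpha a$, $\Lambda=[-1,1]$, $c=0$, $d_0=0$ and $\psi(x)=\|x\|^2/2$. Use exact gradients and values, and let $\pi_0$ be uniform. Start the first Adam stage at $0$, and each later stage at $0$ or at an earlier iterate.

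The parameters $\beta_k=0$, $\iota_k=1/2$ and $b_k=K^{-2}$ meet all three requirements. The multiplier stays at $0$. Since $|m_k|/\sqrt{v_k}\le\sqrt2$, every iterate has $|\alpha|\le\sqrt2\,T/K$. For fixed $T$ and $K\to\infty$, each $\pi_t$ therefore tends to $\pi_0$.

Here $g(\theta^*)=0$, while the choice $x=(1/2,0)$ shows that $g(\theta_0)\ge1/8$. So for every $T$, the average gap has limit at least $1/8$ as $K\to\infty$. This excludes a bound $\mathcal O(T^{-1/2})+\mathcal O(K^{-1/2})$.

### B.2 Other Schedules

Before it specializes to (4), the source bounds the Adam error by a quantity of order $(1+W)/(Kb_K)$, where $W=\sum_k\chi_k(1-\iota_k)$. It treats $C_0$, $\chi_1$ and $1/\iota_1$ as constants. Suppose this estimate gives the stated rate, that is, $1+W\le\kappa\sqrt K\,b_K$ for a constant $\kappa$.

Requirement 3 gives $\chi_j\le C_0\chi_k$ for $k\le j$, as does the more general condition (R3) of Chen et al. (2022). Requirement 2 gives $K(1-\iota_K)\le S_\iota$. Hence
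$$\chi_KS_\iota/C_0\le W\le\kappa\chi_K\sqrt{K(1-\iota_K)}\le\kappa\chi_K\sqrt{S_\iota}.$$
It follows that
$$S_\iota\le\kappa^2C_0^2,\qquad S_b\le C_0^2\chi_1^2S_\iota,\qquad\sigma^2\ge\mu e^{-S_\iota/\iota_1},\qquad b_k\ge\frac{b_K}{C_0}\ge\frac1{\kappa C_0\sqrt K},$$
where the third bound uses $-\log\iota_k\le(1-\iota_k)/\iota_1$. Lemma 1 then gives $\frac1K\sum_k\delta_k=\mathcal O((1+G)/\sqrt K)$, so the rate in Theorem 1 holds for this schedule too.

### B.3 Other Bregman Distances

Suppose only that $B_w(p,p')\ge\frac12\|p-p'\|_1^2$. Fix a state, omit it from the notation, and let $e_a$ be the point mass at $a$. The first-order condition of the TRPO step gives
$$\eta\langle\hat Q_t,e_a-\pi_{t+1}\rangle\le B_w(e_a,\pi_t)-B_w(e_a,\pi_{t+1})-\tfrac12\|\pi_{t+1}-\pi_t\|_1^2.$$
Adding $\eta\langle\hat Q_t,\pi_{t+1}-\pi_t\rangle\le\frac{\eta^2}2\|\hat Q_t\|_\infty^2+\frac12\|\pi_{t+1}-\pi_t\|_1^2$ turns the left side into $\eta\hat A_t(a)$. Summing over $t$ and taking expectations gives (10) with $H=\max_{s,a}B_w(e_a,\pi_0(\cdot|s))$. The rest of the proof is unchanged.
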